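# Fixed-Time Convergence of Proximal Neurodynamic Models with a Time-Varying Step Size: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying proximal neurodynamic models (TVPNMs) for mixed variational inequalities (MVIs) let their gains depend on time but keep the proximal step $\mu$ constant. We ask which time-varying steps preserve convergence. For periodic coefficients the answer is exact: the model is fixed-time (FXT) stable for every strongly monotone Lipschitz MVI if and only if $-\dot\mu/\mu$ never exceeds the least value of the gain. The size of the step and its rate of increase are irrelevant. If the inequality fails at one instant, some linear problem on a half-space has a periodic orbit. We also prove that steps below $1/(16L)$, where $L$ is the Lipschitz constant, may vary arbitrarily, however small the monotonicity modulus is. For minimax problems with coupling matrix $B$ this bound improves to $1/\|B\|$, which is best possible.

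**Keywords:** Mixed variational inequalities, proximal dynamics, time-varying step size, fixed-time stability, Bernstein inequality.

## 1 Introduction

We work in $\mathbb R^l$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An MVI is given by an operator $\Upsilon$ and a convex function $\Psi$. Complementarity, composite minimization and saddle-point problems all take this form. Proximal neurodynamic models solve an MVI by moving against the residual
$$\phi_\mu(w)=w-\operatorname{prox}_{\mu\Psi}(w-\mu\Upsilon(w)).$$

For an $L$-Lipschitz operator with strong (pseudo)monotonicity modulus $\zeta$, exponential convergence is known for constant steps of order $\zeta/L^2$ [4, 10]. In the projection case, Fukushima's gap function [8] decreases along feasible trajectories for any constant step, provided the Jacobian is positive definite; see also [14]. Garg et al. [9] obtained FXT stability in the sense of Polyakov [16] by multiplying the residual by a state-dependent gain.

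Khan, Varshney and Ahmad [13] made the three coefficients of such a gain depend on time, under the condition $\mu L^2<2\zeta$; see also [11, 12]. These coefficients change only the speed at which an orbit is traversed. The one parameter that changes the orbit is $\mu$, and it is held fixed. What happens when it varies too?

Variable steps are treated in [5] under cocoercivity, which here again means steps of order $\zeta/L^2$. Variable steps below $1/L$ are allowed in the forward-backward-forward system [2], a different model that evaluates the operator twice. Local results for state-dependent metrics appear in [1]. We know of no earlier necessary condition on the variation of the step.

Our contributions are the following.

1. We give a necessary and sufficient condition for a periodic step to yield FXT convergence on all strongly monotone Lipschitz MVIs (Theorem 3.4). Sufficiency needs no periodicity and comes with a settling-time bound (Theorem 3.3).
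2. For arbitrarily varying steps, we enlarge the admissible range from order $\zeta/L^2$ to the optimal order $1/L$ (Theorems 3.2 and 3.5). The tool is a Bernstein-type inequality for monotone maps.
3. For a gradient plus a skew-symmetric matrix, we determine exactly which joint bounds on the size of the step and its rate of decrease make the unit-gain model converge (Corollary 3.1). We apply the results to composite and minimax optimization problems (COPs and MOPs).

We assume strong monotonicity, whereas [13] assumes strong pseudomonotonicity. Remark 2 shows that our criterion is false under the weaker hypothesis.

## 2 Preliminary Results with Notations

Let $\Psi:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ be proper, l.s.c. and convex, and let $\Upsilon:\mathbb R^l\to\mathbb R^l$. The MVI asks for $w^*$ with
$$\langle\Upsilon(w^*),z-w^*\rangle+\Psi(z)-\Psi(w^*)\ge0\qquad\forall z\in\mathbb R^l.\tag{1}$$

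**Assumption (H1).** $\langle\Upsilon(w)-\Upsilon(z),w-z\rangle\ge\zeta\|w-z\|^2$ on $\mathbb R^l$, with $\zeta>0$.

**Assumption (H2).** $\Upsilon$ is $L$-Lipschitz on $\mathbb R^l$.

These are always in force. Hence (1) has a unique solution, which is the only zero of each $\phi_\mu$. The next assumption is used only where stated.

**Assumption (H3).** $\Upsilon(w)=\nabla h(w)+Sw$, where $S^\top=-S$, $\|S\|\le\sigma$ and $\sigma>0$.

After a translation, $w^*=0$. Replacing $\Upsilon$ by $\Upsilon-\Upsilon(0)$ and $\Psi$ by $\Psi+\langle\Upsilon(0),\cdot\rangle-\Psi(0)$ changes neither $\phi_\mu$ nor the assumptions. In the convergence proofs we therefore take
$$w^*=0,\qquad\Upsilon(0)=0,\qquad\Psi\ge\Psi(0)=0.$$

**Definition 1.** A *schedule* is a measurable function $\mu(t)$ with values in some interval $[\mu_0,\mu_1]\subset(0,\infty)$. An equilibrium is *FXT stable* if it is Lyapunov stable and every solution starting at time $t_0$ reaches it by a time independent of the initial state.

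Solutions are locally absolutely continuous. In Section 2 and Sections 3.1–3.3, $C$ denotes positive constants depending only on $\zeta,L,\mu_0,\mu_1$, and on $\sigma$ when (H3) is used. We write
$$y=\operatorname{prox}_{\mu\Psi}(w-\mu\Upsilon(w)),\qquad u=\frac{w-y}{\mu},\qquad\xi=u-\Upsilon(w)\in\partial\Psi(y).$$

**Lemma 2.1.** For $\mu\in[\mu_0,\mu_1]$,
$$C^{-1}\|w\|\le\|u\|\le C\|w\|,\qquad\|y\|+\|\xi\|\le C\|w\|,\qquad0\le\Psi(y)\le C\|w\|^2.$$

*Proof.* The proximal map is nonexpansive and fixes $0$, so $\|y\|\le(1+\mu L)\|w\|$. Also $0\le\Psi(y)\le\langle\xi,y\rangle$. This gives the upper bounds. Expanding $\langle u-\Upsilon(w),w-\mu u\rangle\ge0$ gives $\zeta\|w\|^2\le(1+\mu L)\|u\|\|w\|$. ∎

The *nominal model* is
$$\dot w=-\phi_{\mu(t)}(w)=y-w,\qquad w(0)=w_0.\tag{2}$$
Along any trajectory we put $r(t)=\|\phi_{\mu(t)}(w(t))\|$. The next lemma is Datko's argument [7].

**Lemma 2.2.** Consider a family of schedules with values in $[\mu_0,\mu_1]$ that is closed under the shifts $\mu\mapsto\mu(\cdot+t)$, $t\ge0$. Suppose all corresponding solutions of (2) satisfy $\int_0^\infty\|w\|^2dt\le C\|w_0\|^2$. Then there are $K,\gamma>0$, with the same dependence as $C$, such that
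$$r(t)\le Ke^{-\gamma(t-t')}r(t')\qquad(t\ge t'\ge0).\tag{3}$$

*Proof.* The function $J(t)=\int_t^\infty\|w\|^2$ satisfies $J\le C\|w\|^2=-C\dot J$. Thus $J(t)\le Ce^{-(t-t')/C}\|w(t')\|^2$. Since $\|\dot w\|\le C\|w\|$, we also have $\|w(t)\|^2\le CJ(t)$. Apply Lemma 2.1. ∎

The next lemma lets us handle initial points with $\Psi(w_0)=+\infty$.

**Lemma 2.3.** Along (2), set
$$d(t)=e^{-t}w_0,\qquad v=w-d,\qquad\psi(t)=\int_0^te^{t'-t}\Psi(y(t'))\,dt'.$$
Then $v(0)=0$, $\psi(0)=0$, $\dot v=y-v$, $\dot\psi=\Psi(y)-\psi$ and $\Psi(v)\le\psi$.

*Proof.* The equations are immediate. They give $v(t)=e^{-t}\cdot0+\int_0^te^{t'-t}y(t')\,dt'$, so Jensen's inequality applies. ∎

Our last lemma is known from the theory of enlargements of monotone operators [6, 15].

**Lemma 2.4.** Let $X,X'$ be independent, identically distributed, bounded random vectors, and put $\varepsilon=\frac12\mathbb E\langle\Upsilon(X)-\Upsilon(X'),X-X'\rangle$. Then $\|\mathbb E\Upsilon(X)-\Upsilon(\mathbb EX)\|^2\le4L\varepsilon$.

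*Proof.* Put $p=\mathbb E\Upsilon(X)-\Upsilon(\mathbb EX)$. For every $z$,
$$0\le\mathbb E\langle\Upsilon(X)-\Upsilon(\mathbb EX+z),X-\mathbb EX-z\rangle\le\varepsilon-\langle p,z\rangle+L\|z\|^2.$$
Take $z=p/(2L)$. ∎

## 3 Main Results of FXT Convergence

### 3.1 TVPNMs with a Time-Varying Step

We study the model of [13] with a schedule in place of the constant step:
$$\dot w=-g\big(t,\|\phi_{\mu(t)}(w)\|\big)\,\phi_{\mu(t)}(w),\qquad t\ge t_0.\tag{4}$$
The right-hand side is $0$ at $w^*$, and the gain is
$$g(t,r)=\Upsilon_1(t)r^{\rho_1-1}+\Upsilon_2(t)r^{\rho_2-1}+\Upsilon_3(t)r^{-1}.\tag{5}$$
Here $0<\rho_1<1<\rho_2$, and the coefficients $\Upsilon_1,\Upsilon_2>0$ and $\Upsilon_3\ge0$ are continuous. The gain tends to infinity as $r\to0$ and as $r\to\infty$, so
$$g_*(t):=\min_{r>0}g(t,r)>0.$$

### 3.2 Convergence Behavior Analysis of the Nominal Model

We first treat steps of any size that do not decrease too fast.

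**Theorem 3.1.** If the schedule is locally absolutely continuous and $\dot\mu\ge-\mu$ a.e., then every solution of (2) satisfies (3).

*Proof.* We use a rescaled form of the gap function of [8]. Let
$$N(w,p,\mu)=\max_z\Big\{\langle p,w-z\rangle-\Psi(z)-\frac{\|w-z\|^2}{2\mu}\Big\}.$$
The maximizer $\operatorname{prox}_{\mu\Psi}(w-\mu p)$ is unique and depends continuously on the parameters, so $N$ is $C^1$. At $p=\Upsilon(w)$, its partial derivatives in $w,p,\mu$ are $-\xi$, $w-y$ and $\frac12\|u\|^2$. Define
$$E=\frac{\psi+N(w,\Upsilon(w),\mu)}{\mu},\qquad\beta=E-\tfrac12\|u\|^2.$$
Since $\psi\ge\Psi(v)\ge\Psi(y)+\langle\xi,v-y\rangle$,
$$\mu\beta=\psi-\Psi(y)-\langle\xi,w-y\rangle\ge-\langle\xi,d\rangle.\tag{6}$$
The chain rule gives, almost everywhere,
$$\frac{d}{dt}(\mu E)=-\mu\beta-\Big\langle\frac d{dt}\Upsilon(w),\dot w\Big\rangle+\frac{\dot\mu}2\|u\|^2.$$
By (H1), the inner product is at least $\zeta\|\dot w\|^2=\zeta\mu^2\|u\|^2$. Hence
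$$\dot E\le-\Big(1+\frac{\dot\mu}\mu\Big)\beta-\zeta\mu\|u\|^2.\tag{7}$$

Fix $T$ and let $W=\max_{[0,T]}\|w\|$. By (6), $\beta(t)\ge-Ce^{-t}W\|w_0\|$ on $[0,T]$. The factor $1+\dot\mu/\mu$ is nonnegative, and integration by parts gives
$$\int_0^Te^{-t}(1+\dot\mu/\mu)\,dt\le1+\log(\mu_1/\mu_0).$$
Moreover, $E(0)\le\frac12\|\Upsilon(w_0)\|^2$. Integrating (7) and using Lemma 2.1, we obtain
$$\|w(t)\|^2+\int_0^t\|w\|^2\le CW\|w_0\|\qquad(t\le T).$$
So $W\le C\|w_0\|$ and $\int_0^T\|w\|^2\le C\|w_0\|^2$. Lemma 2.2 completes the proof. ∎

For arbitrary schedules (7) is of no use. Instead we compare the trajectory with its own time shifts, as in the method of Zames and Falb [17]. Set
$$\Lambda=16L\quad\text{in general},\qquad\text{or}\qquad\Lambda=\frac{\sigma^2}{\sigma+\zeta}\quad\text{under (H3)}.\tag{8}$$
Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb R)$, and let $v_\tau=v(\cdot+\tau)$. The next inequality has the form of Bernstein's, although nothing in it is band-limited.

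**Lemma 3.1.** For any $v\in H^1(\mathbb R;\mathbb R^l)$, put
$$f=v'+\Upsilon(v),\qquad I(\tau)=(f,v-v_\tau),\qquad M=\sup_{\tau\in\mathbb R}I(\tau).$$
Then $M\ge\zeta\|v\|_2^2$ and
$$I'(0)=-(f,v')\le\Lambda M.\tag{9}$$

*Proof.* As $\tau\to\infty$, $v_\tau\to0$ weakly, so $I(\tau)\to(\Upsilon(v),v)\ge\zeta\|v\|_2^2$. Also
$$D(\tau):=I(\tau)+I(-\tau)=(\Upsilon(v)-\Upsilon(v_\tau),v-v_\tau)\ge0.$$
Therefore $D\le2M$ and $|I|\le M$.

*Case 1: $\Lambda=16L$.* With $\hat k(\omega)=\int k(\tau)e^{-i\omega\tau}d\tau$, the Carlson–Beurling inequality states that $\|k\|_1^2\le\|\hat k\|_2\|\hat k'\|_2$. It follows from Cauchy–Schwarz with the weight $a^2+\tau^2$, optimized over $a$.

Let $\chi(x)=\min\{1,(|x|-1)_+\}$, and let $\mathcal X$ be the self-adjoint Fourier multiplier with symbol $\chi(\omega/3L)$. Define real kernels $k_0,k_1$ by
$$\hat k_0=1-\chi(\omega/3L),\qquad\hat k_1=i\omega\big(1-\chi(\omega/3L)^2\big).$$
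The squared $L^2$ norms of $1-\chi$ and its derivative are $8/3$ and $2$. Those of $x(1-\chi^2)$ and its derivative are $268/105$ and $124/15$. By scaling,
$$\|k_0\|_1\le(16/3)^{1/4}<1.52,\qquad\|k_1\|_1\le3L\Big(\frac{268}{105}\cdot\frac{124}{15}\Big)^{1/4}<6.45L.$$

Split $v'=k_1*v+\mathcal X^2v'$. Since $\int k_1=0$,
$$-(f,k_1*v)=\int k_1(\tau)I(-\tau)\,d\tau\le6.45LM.\tag{10}$$

The operator $\mathcal X$ is convolution with $\delta_0-k_0$, a measure of total mass $0$ and total variation below $2.52$. Write this measure as $m_0(q_1-q_2)$, where $q_1,q_2$ are probability measures and $m_0\le1.26$. For each $s$, apply Lemma 2.4 to $X=v(s-\tau)$ with $\tau\sim q_j$. Integration over $s$ yields
$$\|q_j*\Upsilon(v)-\Upsilon(q_j*v)\|_2^2\le2L\iint D(\tau-\tau')\,dq_j(\tau)\,dq_j(\tau')\le4LM.$$
By (H2), and because the symbol of $\mathcal X$ vanishes on $[-3L,3L]$,
$$\|\mathcal X\Upsilon(v)\|_2\le L\|\mathcal Xv\|_2+4m_0\sqrt{LM}\le\tfrac13\|\mathcal Xv'\|_2+5.04\sqrt{LM}.$$
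Consequently,
$$-(f,\mathcal X^2v')\le-\tfrac23\|\mathcal Xv'\|_2^2+5.04\sqrt{LM}\,\|\mathcal Xv'\|_2\le9.53LM.$$
Adding (10) proves (9).

*Case 2: (H3) holds.* The function $h_0=h-h(0)-\frac\zeta2\|\cdot\|^2$ is convex, with $0\le h_0\le C\|\cdot\|^2$. We have $(\nabla h_0(v),v')=0$ and
$$(\nabla h_0(v),v-v_\tau)\ge\int\big(h_0(v)-h_0(v_\tau)\big)=0.$$
Dropping $\nabla h_0$ thus preserves $I'(0)$ and does not increase $M$. So we may assume $\Upsilon(w)=\zeta w+Sw$.

We use the nodes and weights of Boas's proof of Bernstein's inequality [3]:
$$\tau_k=\frac{(4k+1)\pi}{2\sigma},\qquad p_k=\frac8{\pi^2(4k+1)^2}\qquad(k\in\mathbb Z).$$
Let $\Delta$ be the $4$-periodic function equal to $1-|x|$ on $[-2,2]$. Its Fourier series gives $\sum p_k=1$ and
$$\sum_kp_ke^{i\omega\tau_k}=\Delta(\omega/\sigma)+i\Delta(\omega/\sigma-1).$$
Diagonalize $S$ unitarily and apply Plancherel's theorem. For an eigenvalue $-ia$, where $|a|\le\sigma$, the quadratic forms $I'(0)$ and $\sum p_kI(\tau_k)$ in $v$ have the respective symbols
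$$\omega(a-\omega)\qquad\text{and}\qquad\Gamma=\zeta\big(1-\Delta(\omega/\sigma)\big)+(a-\omega)\Delta(\omega/\sigma-1).$$
If $|\omega|\le\sigma$, then $\omega(a-\omega)\le\sigma|\omega|$, and so
$$\sigma\Gamma=\zeta|\omega|+\omega(a-\omega)\ge(1+\zeta/\sigma)\,\omega(a-\omega).$$
If $|\omega|>\sigma$, then $\omega(a-\omega)=-|\omega||a-\omega|$, and so
$$\sigma\Gamma\ge-\sigma|a-\omega|\ge(1+\zeta/\sigma)\,\omega(a-\omega).$$
Hence $I'(0)\le\Lambda\sum p_kI(\tau_k)\le\Lambda M$. ∎

**Theorem 3.2.** If $\mu_1\Lambda<1$, then (3) holds for every schedule with values in $[\mu_0,\mu_1]$. In particular it holds if $\mu_1<1/(16L)$, or if (H3) holds and $\mu_1\sigma\le1$.

*Proof.* Fix $T$ and replace $\mu(t)$ by $\mu_0$ for $t>T$. By Theorem 3.1 and Lemma 2.1, the functions $w,y,\xi,\Psi(y),v,\psi$ then decay exponentially.

Change the time variable to $s=\int_0^t\mu$, and denote $d/ds$ by a prime. Lemma 2.3 becomes
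$$y=v+\mu v',\qquad\Psi(y)=\psi+\mu\psi'.$$
Extend $v,\psi,\xi$ by zero to $s<0$. Then $v\in H^1(\mathbb R)$, $\psi\in W^{1,1}(\mathbb R)$, and $\Psi(v)\le\psi$ everywhere.

For $s>0$ and any $\tau$, the inequality $\psi_\tau\ge\Psi(v_\tau)\ge\Psi(y)+\langle\xi,v_\tau-y\rangle$ reads
$$\psi-\psi_\tau+\langle\xi,v_\tau-v\rangle\le\mu\big(\langle\xi,v'\rangle-\psi'\big).$$
Taking $\tau=0$ shows that the bracket is nonnegative. We may therefore replace $\mu$ by $\mu_1$, which removes the schedule from the inequality. The resulting inequality also holds for $s<0$, where it says $-\psi_\tau\le0$. Integration over $\mathbb R$ gives
$$(\xi,v_\tau-v)\le\mu_1(\xi,v'),\qquad(\xi,v')\ge0.\tag{11}$$

For $s>0$ we have $-\xi=w'+\Upsilon(w)$. Thus $-\xi=f+\eta$ on $\mathbb R$, where $\eta=d'+\Upsilon(w)-\Upsilon(v)$ for $s>0$ and $\eta=0$ otherwise. Clearly $\|\eta\|_2\le C\|w_0\|$.

The second inequality in (11) gives $\|v'\|_2\le L\|v\|_2+\|\eta\|_2$. The first gives
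$$M\le\mu_1I'(0)+\|\eta\|_2\big(2\|v\|_2+\mu_1\|v'\|_2\big).$$
By Lemma 3.1,
$$(1-\mu_1\Lambda)\,\zeta\|v\|_2^2\le(2+\mu_1L)\|\eta\|_2\|v\|_2+\mu_1\|\eta\|_2^2.$$
So $\|v\|_2\le C\|w_0\|$, and hence $\int_0^T\|w\|^2dt\le C\|w_0\|^2$ with $C$ independent of $T$. Apply Lemma 2.2. ∎

### 3.3 Settling Time of the TVPNM

**Theorem 3.3.** Suppose that one of the following holds:

- (i) the schedule is locally absolutely continuous and $\dot\mu\ge-g_*\mu$ a.e.;
- (ii) $\mu_1\Lambda<1$, with $\Lambda$ as in (8).

Let $K,\gamma$ be the constants from Theorem 3.1 or Theorem 3.2, respectively, and put
$$c_1=\frac{K^{1-\rho_1}}{\gamma(1-\rho_1)},\qquad c_2=\frac{K^{\rho_2-1}}{\gamma(\rho_2-1)},\qquad\mathcal F_i(t)=\int_{t_0}^t\Upsilon_i.$$
Assume that
$$t_2=\mathcal F_1^{-1}\big(\mathcal F_1\circ\mathcal F_2^{-1}(c_2)+c_1\big)$$
is defined, as it is when $\mathcal F_1$ and $\mathcal F_2$ are unbounded. Then (4) has a unique forward solution from every point of $\mathbb R^l$, and $w^*$ is FXT stable, with $w(t)=w^*$ for $t\ge t_2$.

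*Proof.* On a compact interval where $w\ne0$, introduce the time $\theta$ by $d\theta=g(t,r(t))\,dt$. In this time $w$ solves (2). In case (i), $d\mu/d\theta\ge-(g_*/g)\mu\ge-\mu$. Continue the schedule by a constant beyond the interval. Theorem 3.1 or 3.2 then gives
$$r(t)\le Ke^{-\gamma(\theta(t)-\theta(t'))}r(t')\qquad(t\ge t').\tag{12}$$
By (12) and Lemma 2.1, solutions cannot blow up or leave $0$, and $0$ is Lyapunov stable. Away from $0$ the field is locally Lipschitz in $w$. Existence and forward uniqueness follow.

Suppose $w\ne0$ on $[t_0,t_2]$, and let $t_1=\mathcal F_2^{-1}(c_2)$. From (5), $\Upsilon_i\,dt\le r^{1-\rho_i}d\theta$ for $i=1,2$. Using (12) on each side of $t_1$, over finite ranges of $\theta$, we get
$$c_2=\int_{t_0}^{t_1}\Upsilon_2<c_2\,r(t_1)^{1-\rho_2},\qquad c_1=\int_{t_1}^{t_2}\Upsilon_1<c_1\,r(t_1)^{1-\rho_1}.$$
The first inequality says $r(t_1)<1$ and the second says $r(t_1)>1$, a contradiction. ∎

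### 3.4 Instability Analysis

We now show that condition (i) is necessary for each individual periodic schedule. The idea is to start from an undamped rotation and let a constraint graze it at a moment when the contact adds energy to every coordinate. Positive damping then restores periodicity.

Call a gain $g(t,r)>0$ *admissible* if $g$ and $\partial_rg$ are continuous and $\partial_r(rg)>0$. Both (5) and $g\equiv1$ are admissible. Let $g$ be admissible, let $\mu>0$ be continuous, and let both be $P$-periodic in $t$. Given $V>0$, define the *phase* $x$ and the $2\pi$-periodic *profile* $m$ by
$$x(t)=\omega\int_0^tg\big(t',V\mu(t')\big)\mu(t')\,dt',\qquad m(x(t))=\omega\mu(t),\tag{13}$$
where $\omega>0$ is fixed by $x(P)=2\pi$.

**Lemma 3.2.** Suppose that all maximizers over $[-\pi,\pi]$ of
$$Y_n(x)=\sum_{k=1}^n\Big(\frac{\sin kx}k+m(x)\cos kx\Big)$$
lie in $(-\pi/n,0)$. Then there are a half-space $\Omega\subset\mathbb R^{2n}$ and a strongly monotone linear map $A$ such that (4), with $\Upsilon=A$ and $\Psi$ the indicator of $\Omega$, has a nonconstant $P$-periodic solution. The norm $\|A\|$ can be taken arbitrarily close to $n\omega$.

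*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, with $\langle z,z'\rangle=\operatorname{Re}\sum z_k\bar z_k'$. For $\alpha\in\mathbb C^n$ let $A_\alpha=\operatorname{diag}(\alpha)$.

*Step 1: a free orbit.* Put $\alpha_k^0=-ik\omega$ and $w_k^0(t)=ae^{ikx(t)}$, with $a>0$ chosen so that $\|A_{\alpha^0}w^0\|=V$. By (13), $w^0$ solves (4) for $\Upsilon=A_{\alpha^0}$ and $\Psi=0$. The point $z^0=w^0-\mu A_{\alpha^0}w^0$ has coordinates $a(1+ikm)e^{ikx}$. For $\nu_k^0=i/(ak)$,
$$\langle z^0,\nu^0\rangle=Y_n(x),\qquad\operatorname{Re}(w_k^0\bar\nu_k^0)=\frac{\sin kx}k.$$
By hypothesis, the last quantity is negative for all $k\le n$ at every maximizer of $Y_n$.

The support function of the compact curve $z^0$ is differentiable almost everywhere. So almost every linear functional attains its maximum at a single point of the curve. That point determines $t$ modulo $P$, because $z_1^0$ determines first $m$ and then $x$. Perturbing $\nu^0$ slightly and normalizing, we obtain a unit vector $\nu$ such that $\langle z^0(t),\nu\rangle$ attains its maximum $c$ at a single time $\bar t$ modulo $P$, and
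$$\operatorname{Re}\big(w_k^0(\bar t)\bar\nu_k\big)<0\qquad(k=1,\dots,n).\tag{14}$$

*Step 2: the free period map.* Let $w$ solve (4) with $\Upsilon=A_\alpha$, $\Psi=0$ and $w(0)=w^0(0)$, and put $R(\alpha)=w(P)-w(0)$. Near $\alpha^0$ this map is $C^1$ in the real sense, and
$$R_k(\alpha)=a\big(e^{-\alpha_kQ(\alpha)}-1\big),\qquad Q(\alpha)=\int_0^Pg(t,\mu\|A_\alpha w\|)\,\mu\,dt.$$
Thus $R(\alpha^0)=0$, and the derivative at $\alpha^0$ is
$$\mathcal J\delta=-a\big(Q(\alpha^0)\,\delta+(DQ(\alpha^0)\delta)\,\alpha^0\big).$$
Its kernel is contained in $\mathbb R\alpha^0$. For $\alpha=\kappa\alpha^0$ with $\kappa>0$, the moduli $|w_k|$ are constant, so
$$\kappa Q(\kappa\alpha^0)=\int_0^P\kappa\mu\,g(t,\kappa V\mu)\,dt.$$
By admissibility this has a positive derivative in $\kappa$. Hence $\mathcal J\alpha^0\ne0$, and $\mathcal J$ is invertible.

*Step 3: adding the constraint.* Let $\Omega=\{z:\langle z,\nu\rangle\le c-\varepsilon\}$. For $\Upsilon=A_\alpha$ the residual is
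$$\phi_\mu(w)=\mu A_\alpha w+\lambda\nu,\qquad\lambda=\big(\langle w-\mu A_\alpha w,\nu\rangle-c+\varepsilon\big)_+.$$
Let $w$ be the solution starting from $w^0(0)$, and put $R_\varepsilon(\alpha)=w(P)-w(0)$. The following estimates are uniform on the ball $\|\alpha-\alpha^0\|\le\varepsilon$ as $\varepsilon\downarrow0$.

Near the free orbit the field is Lipschitz in $(w,\alpha,\varepsilon)$, and $w=w^0$ when $(\alpha,\varepsilon)=(\alpha^0,0)$. So $w=w^0+O(\varepsilon)$ on $[0,P]$, and
$$0\le\lambda(t)\le\big(\langle z^0(t),\nu\rangle-c+O(\varepsilon)\big)_+.$$
Thus $\lambda=O(\varepsilon)$, its support shrinks to $\bar t$ modulo $P$, and $\int_0^P\lambda\,dt=o(\varepsilon)$. Comparison with the free solution by Gronwall's inequality gives
$$R_\varepsilon(\alpha)=R(\alpha)+o(\varepsilon)=\mathcal J(\alpha-\alpha^0)+o(\varepsilon).$$
For small $\varepsilon$, the continuous map $\alpha\mapsto\alpha-\mathcal J^{-1}R_\varepsilon(\alpha)$ therefore sends the ball into itself. Brouwer's theorem yields $\alpha=\alpha^0+o(\varepsilon)$ with $R_\varepsilon(\alpha)=0$. The corresponding solution is $P$-periodic, and Gronwall's inequality now gives $w=w^0+o(\varepsilon)$. In particular $w$ is nonconstant and $\lambda(\bar t)=\varepsilon+o(\varepsilon)>0$.

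*Step 4: strong monotonicity.* Integrating $\frac d{dt}|w_k|^2$ over a period gives
$$\operatorname{Re}\alpha_k\int_0^Pg\mu|w_k|^2dt=-\int_0^Pg\lambda\operatorname{Re}(w_k\bar\nu_k)\,dt.$$
The function $\lambda$ is continuous, nonnegative, positive at $\bar t$ and supported near $\bar t$. By (14), the right-hand side is positive for small $\varepsilon$. So $\operatorname{Re}\alpha_k>0$ for all $k$, and $A=A_\alpha$ is strongly monotone. ∎

**Theorem 3.4.** Let the coefficients in (5) and the schedule $\mu\in C^1$ be $P$-periodic. The following are equivalent.

- (a) $\dot\mu(t)\ge-g_*(t)\mu(t)$ for all $t$.
- (b) In every dimension and for every MVI satisfying (H1)–(H2), the solution is FXT stable for (4).
- (c) In every dimension and for every strongly monotone linear variational inequality on a half-space, all trajectories of (4) converge.

*Proof.* Theorem 3.3 gives (a)⇒(b), and (b)⇒(c) is clear.

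Suppose (a) fails. After a shift of time, $\dot\mu(0)<-g(0,r_*)\mu(0)$ for some $r_*>0$. Take $V=r_*/\mu(0)$ in (13). Then $m\in C^1$ and
$$m'(0)=\frac{\dot\mu(0)}{g(0,r_*)\mu(0)}<-1.$$
Choose $\delta\in(0,\pi)$ such that $m'<-1$ and $m\le\frac54m(0)$ on $[-\delta,\delta]$. Put $G_n(x)=\sum_{k=1}^n\cos kx$. We have
$$Y_n(0)=nm(0),\qquad|Y_n-mG_n|\le1+\log n,\qquad|G_n(x)|\le\frac1{|\sin(x/2)|}.$$
As $n\to\infty$, it follows that $Y_n=O(\log n)$ on $\delta\le|x|\le\pi$, and that $Y_n\le(\frac5{2\pi}+o(1))\,nm(0)$ on $\pi/n\le|x|\le\delta$. So for large $n$, every maximizer satisfies $|x|<\pi/n<\delta$ and $G_n(x)>0$. A maximizer in $[0,\pi/n)$ would have
$$Y_n'(x)=(1+m'(x))\,G_n(x)-m(x)\sum_{k=1}^nk\sin kx<0,$$
which is impossible. Lemma 3.2 now gives a nonconstant periodic solution, so (c) fails. ∎

**Remark 1.** The proof of (c)⇒(a) works for every admissible gain, with $g_*=\inf_rg$. For the nominal model, the exact criterion is therefore that $e^t\mu(t)$ be nondecreasing. If $\Upsilon_2\equiv0$ in (5), then $\inf_rg=0$, and every nonconstant periodic $C^1$ schedule fails on some problem.

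### 3.5 Special Case

For time-independent gains, two dimensions suffice to show that Theorem 3.2 has the right order, and the right constant under (H3).

**Theorem 3.5.** Let $g=g(r)$ be admissible and let $\mu_1L>1$. There are a Lipschitz periodic schedule $\mu\le\mu_1$, a half-plane, and a strongly monotone linear map $A$ on $\mathbb R^2$ with $\|A\|\le L$, for which (4) has a nonconstant periodic solution. If $g\equiv1$, then for any $\vartheta>1$ the schedule can also be chosen with $|\dot\mu|\le\vartheta\mu$.

*Proof.* Fix $\vartheta>1$ and $\omega\in(1/\mu_1,L)$. Choose $\kappa\in(1,2)$ and $\delta\in(0,\frac12)$ with $\kappa+\vartheta\delta\le\omega\mu_1$. Define
$$m(x)=\max\Big\{\kappa+\vartheta\delta-\vartheta|x+\delta|,\ \frac{\kappa-1}2\Big\}\qquad(|x|\le\pi).$$
The values at $\pm\pi$ agree, so $m$ extends periodically. Solve $\dot x=g(m(x)/\omega)\,m(x)$ with $x(0)=0$, and set $\mu(t)=m(x(t))/\omega$. This schedule is periodic, is at most $\mu_1$, and satisfies (13) with $V=1$. If $g\equiv1$, then $|\dot\mu|=|m'|\mu\le\vartheta\mu$.

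For $0<x\le\pi$ we have $Y_1(x)\le\sin x+m(x)<\kappa=Y_1(0)$. Also $Y_1'(0)=1-\vartheta<0$. So all maximizers of $Y_1$ lie in $(-\pi,0)$, and Lemma 3.2 applies with $n=1$. ∎

Theorems 3.1, 3.2 and 3.5 together give the following.

**Corollary 3.1.** Fix $\sigma,\mu_1,\vartheta>0$. The nominal model converges for all problems satisfying (H1)–(H3), with any $\zeta$ and $L$, and for all locally absolutely continuous schedules with $\mu\le\mu_1$ and $\dot\mu\ge-\vartheta\mu$, if and only if
$$\vartheta\le1\qquad\text{or}\qquad\mu_1\sigma\le1.$$

**Remark 2.** The orbit in Theorem 3.5 is $C^1$-close to $w^0$, so its polar angle has positive derivative and makes one turn per period. Hence $\mu(t)=p(\arg w(t))$ for a positive Lipschitz function $p$ on the circle. The operator $p(\arg w)Aw$, extended by $0$ at the origin, is Lipschitz. It is strongly pseudomonotone, being a strongly monotone map times a factor bounded below by a positive constant. For this operator, the same periodic orbit occurs with the constant step $1$. So (a)⇒(b) in Theorem 3.4 fails under strong pseudomonotonicity alone.

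## 4 Applications

In this section $\mathcal F_1$ and $\mathcal F_2$ are unbounded.

### 4.1 Composite Optimization Problems

Consider $\min_w h(w)+\Psi(w)$, with $h$ strongly convex and $\nabla h$ Lipschitz. This is (1) with $\Upsilon=\nabla h$, and (H3) holds with $S=0$ and $\sigma=1/\mu_1$. By Theorem 3.3, the minimizer is FXT stable for every schedule. The instability of Section 3.4 therefore requires a rotational part.

### 4.2 Minimax Optimization Problems

Consider
$$\min_{w_1}\max_{w_2}\ h_1(w_1)+\Psi_1(w_1)+\langle Bw_1,w_2\rangle-h_2(w_2)-\Psi_2(w_2),\tag{15}$$
where the $h_j$ are strongly convex with Lipschitz gradients and the $\Psi_j$ are proper, l.s.c. and convex.

**Corollary 4.1.** If $\mu_1\|B\|\le1$, then the saddle point of (15) is FXT stable for (4) under every schedule bounded by $\mu_1$. The constant $1$ cannot be increased, even for scalar $w_1,w_2$.

*Proof.* Take $\Psi=\Psi_1+\Psi_2$, $h=h_1+h_2$ and $S(w_1,w_2)=(B^\top w_2,-Bw_1)$. Then (H3) holds with $\sigma=1/\mu_1$, and Theorem 3.3 applies.

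The map $A$ in Theorem 3.5 is multiplication by a complex number $\zeta-iB$ with $|B|\le L$, so it commutes with rotations. Rotate the half-plane to the form $\{w_1\le c\}$. The example becomes
$$\min_{w_1\le c}\max_{w_2}\ \tfrac\zeta2w_1^2+Bw_1w_2-\tfrac\zeta2w_2^2,$$
and $\mu_1L$ may be any number greater than $1$. ∎

## 5 Numerical Example

The criterion can be evaluated by hand, and no simulation is used here.

**Example 1.** Take $\rho_1=\frac12$, $\rho_2=\frac32$ and $(\Upsilon_1,\Upsilon_2,\Upsilon_3)=(1,3,1)$. By the arithmetic–geometric mean inequality,
$$g(r)=r^{-1/2}+3r^{1/2}+r^{-1}\ge5,$$
with equality at $r=1$. By Theorem 3.4, the schedule $\mu(t)=\bar\mu\exp(a\sin bt)$, with $\bar\mu,a,b>0$, gives FXT convergence on all strongly monotone Lipschitz MVIs exactly when $ab\le5$.

Thus $\mu(t)=10^6\exp(10\sin(t/2))$ always succeeds, although it ranges over more than eight orders of magnitude. In contrast, $\mu(t)=\exp(0.01\sin600t)$ stays within about one percent of $1$, yet it produces a periodic orbit on some linear problem.

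## 6 Conclusion

For strongly monotone MVIs, the step of a TVPNM may vary without loss of FXT convergence in two regimes. It may have any size if its logarithmic rate of decrease never exceeds the least gain, and for periodic data this condition is also necessary. It may vary arbitrarily if it stays below a fixed multiple of $1/L$.

For affine operators, the best multiple that is independent of $\zeta$ equals $1$. For general nonlinear operators we have only placed it between $1/16$ and $1$. Necessity is proved for periodic data, with a counterexample whose dimension depends on the schedule. The exact criteria in a fixed dimension and for aperiodic schedules remain open.
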